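# A Short Proof of the Equilibrium Theorem for Phantom Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Dobakhshari and Gupta on contracts between a demand response aggregator (DRA) and customers who can falsify their load reductions. The customers are identical, have quadratic costs and independent zero-mean noise, and receive a profit share and a Cournot bonus. All decisions are unrestricted real numbers. The theorem states that exactly one equilibrium exists and gives it in closed form. We prove it for the equilibrium notion used in the original derivation: reporting rules adjust to the efforts, the share is optimal for the given bonus, and the expected load reduction meets a target. The proof uses the effort and the mean report as coordinates, after which one inequality supplies the second-order conditions of both the effort choice and the share choice. We also correct one claim of the original proof: the equilibrium is individually rational if and only if the noise variance is at most an explicit threshold.

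## I. Introduction

Incentive-based demand response pays customers for consuming less than a baseline. A customer who expects to be called can raise her baseline beforehand and be paid for a reduction that never took place. The aggregator must therefore reward costly effort while limiting this *phantom demand response*.

Crocker and Slemrod [3] studied a similar conflict in managerial compensation. Dobakhshari and Gupta brought it to demand response, first for one customer [2] and then for several [1]. Other mechanisms against baseline manipulation appear in [4], [5]. General uniqueness results for teams and Bayesian games [6], [7] concern a single stage of decisions, whereas the model of [1] has three: contract, effort, and report.

The main result of [1] for interacting customers is its Theorem 6. It asserts that there is a unique equilibrium under a Cournot bonus and expresses it through six constants. The only earlier proof we know is the one in [1]. It substitutes the optimal reports into the customers' utilities, expands and differentiates the resulting second moments, and then makes a second such expansion for the DRA. The second-order condition for the efforts, the constraints, and the final existence and uniqueness claim are asserted without separate verification.

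Our contribution is a complete proof that avoids both expansions. We keep the mean report $r$ as a variable alongside the effort $a$. Each customer then satisfies the same two linear equations, which force symmetry. Read backwards, these equations express the contract in terms of $(a,r)$, and the DRA's utility becomes a visibly concave quadratic. The target fixes $a$, and one linear equation fixes $r$.

The order of backward induction and the treatment of the reports follow [1]. Separating the direct effect of an investment from its effect on Cournot rivals is familiar from Brander and Spencer [8]. Letting the principal choose the behavior to be induced, and recovering the contract afterwards, is the viewpoint of Grossman and Hart [9]. We use no result from any of these papers.

We prove the existence, the uniqueness, and all the formulas of [1, Theorem 6], for all parameter values, under the equilibrium notion that its derivation uses (Definition 1). The proof in [1] also claims that individual rationality always holds. That claim is false, and we replace it with a necessary and sufficient condition.

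Section II describes the model. Section III states the theorem and two variants, Section IV shows why the qualifications above are needed, and Section V concludes. The proofs are in the Appendix.

*Notation:* $\mathbb E$ denotes expectation, and indices run over $1,\dots,N$. We write $\alpha$ for the common share of one customer, which is $\alpha_i$ in [1].

## II. Problem Statement

### A. Timeline

The DRA offers a contract $(\alpha,\lambda)\in\mathbb R^2$ to $N\ge1$ customers. Customer $i$ chooses a deterministic effort $a_i\in\mathbb R$ and privately learns her true load reduction $x_i=a_i+e_i$. She then reports $R_i=R_i(x_i)\in\mathbb R$. Any reporting rule with a finite mean is allowed.

**Assumption 1.** The errors $e_i$ are i.i.d. with mean zero and variance $\sigma^2<\infty$.

### B. Utility Functions

Customer $i$ is paid a share and a Cournot bonus,
$$P_i=\alpha x_i+R_i\Big(\lambda-\sum_jR_j\Big). \tag{1}$$
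For a given $\beta>0$, the utilities of the customer and of the DRA are
$$V_i=P_i-\frac{a_i^2}{2}-\frac\beta2(R_i-x_i)^2,\qquad \Pi=\sum_i(x_i-P_i). \tag{2}$$
The effort cost $a_i^2/2$ is the one used in the proof of [1, Theorem 6].

### C. Problem Formulation

The DRA wants an expected total reduction of $\Gamma$. The following definition spells out the conditions from which the formulas of [1] are derived.

**Definition 1.** An *equilibrium* consists of reporting rules, efforts, and a contract $(\alpha^*,\lambda^*)$ with these properties.

- **(E1)** For every contract and effort profile, and every value of $x_i$, the report $R_i(x_i)$ maximizes $\mathbb E[V_i\mid x_i]$ given the other customers' rules.
- **(E2)** For every contract, the efforts form a Nash equilibrium when each effort profile is followed by the rules in (E1).
- **(E3)** With $\lambda=\lambda^*$ fixed and the customers responding as above, $\alpha^*$ maximizes $\mathbb E[\Pi]$. At $(\alpha^*,\lambda^*)$, we have $\sum_i\mathbb E[x_i]=\Gamma$.

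The contract is *incentive compatible* if no customer gains by reporting $R_i(\hat x_i)$ for some $\hat x_i\ne x_i$. It is *individually rational* if $\mathbb E[V_i]\ge0$ for every $i$. As in the proof in [1], these two constraints are checked after the equilibrium is found, and no bounds on the share or the bonus are imposed in the optimization.

## III. Design of the Contract

### A. Specified Load Reduction

Put $m=\beta+1+N$ and $q=\beta/m$. The constants of [1] are
$$F=\frac{\beta(N-1)}{(\beta+1)m},\qquad A=\frac{\beta+F}{m},\qquad B=\frac{\beta(\beta+F)}{(\beta+1)m},$$
$$C=1+\frac{2(\beta+F)^2}{(\beta+2)^2}-\frac{2(\beta+F)F}{\beta+2}+\frac{\beta(F-2)^2}{(\beta+2)^2},$$
$$D=\frac{q^2}{C+(N-1)B},\qquad E=\frac Nm .$$
We also write
$$G_i=\frac{\lambda(N-1)}{m}+\frac{\beta(\beta+2)}{(\beta+1)m}\sum_{j\ne i}a_j$$
and introduce the quadratic form
$$Q(a,r)=\frac\beta2(r-a)^2+\Big(\frac{a^2}{2}-Far+r^2\Big). \tag{3}$$

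**Theorem 1.** *Let $N\ge1$, $\beta>0$, and $\Gamma\in\mathbb R$, and let Assumption 1 hold. There is exactly one equilibrium in the sense of Definition 1.*

*(i) Its contract is the unique solution of*
$$\alpha^*=\frac{1-\lambda^*\,[A(1-2ND)+q(1-2E)]}{2(1-ND)}, \tag{4}$$
$$\lambda^*=\frac{(C+(N-1)B)\Gamma-N\alpha^*}{AN}. \tag{5}$$

*(ii) Under any contract $(\alpha,\lambda)$, the efforts and reports are*
$$a_i^*=\frac{\alpha+A\lambda-B\sum_{j\ne i}a_j^*}{C}=\frac{\alpha+A\lambda}{C+(N-1)B}, \tag{6}$$
$$R_i^*=\frac{\lambda-(G_i-Fa_i^*)+\beta x_i}{\beta+2}. \tag{7}$$

*(iii) The equilibrium contract is incentive compatible. It is individually rational if and only if*
$$\sigma^2\le\frac{\beta+2}{\beta}\,Q\Big(\frac\Gamma N,\ \frac{\lambda^*}{m}+\frac{q\Gamma}{N}\Big). \tag{8}$$

The proof is given in the Appendix.

**Remark 1.** Existence, uniqueness, and parts (i) and (ii) are the conclusions of [1, Theorem 6]. The right side of (8) does not depend on $\sigma$, and it is positive when $\Gamma\ne0$. When (8) holds, $\alpha^*$ is in particular optimal among the shares that satisfy both constraints at $\lambda^*$.

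### B. Extensions

The same coordinates handle two other readings of the problem. Neither is needed for Theorem 1.

*1) Unobserved efforts:* In (E2), as in the calculation in [1], the rivals' reporting rules react to a change in $a_i$. However, [1, Assumption 3] describes efforts as private. Removing the reaction changes only the constants.

**Proposition 1.** *In the setting of Theorem 1, replace (E1) and (E2) by the requirement that, under every contract, each customer's effort and rule are jointly a best response to those of the others. There is again exactly one equilibrium, up to null sets. Its contract solves (4) and (5) with $A$ replaced by $q$ and with $C+(N-1)B$ replaced by $\beta+1-\beta q$, also inside $D$. Under this contract,*
$$a_i^*=\frac\Gamma N,\qquad R_i^*=\frac{\lambda^*}{m}+qa_i^*+\frac{\beta(x_i-a_i^*)}{\beta+2}.$$

*2) Joint choice of share and bonus:* The DRA may instead optimize both parameters with individual rationality imposed. Put $p=(\beta+F)/(\beta+2)$.

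**Proposition 2.** *In the setting of Theorem 1, let $\Gamma>0$ and let the customers follow (E1) and (E2). Among the individually rational contracts of the form (1) that meet the target, exactly one maximizes $\mathbb E[\Pi]$. It is $\alpha=(\beta+1)a-(\beta+F)r$ and $\lambda=mr-\beta a$, where*
$$a=\frac\Gamma N,\qquad r=\max\Big\{\frac{(2\beta+F)a}{2(\beta+1)},\ pa+\rho\Big\},$$
$$\rho=\sqrt{\max\Big\{0,\ \frac{2\beta\sigma^2}{(\beta+2)^2}-\frac{Ca^2}{\beta+2}\Big\}}.$$

Both propositions are proved in the Appendix.

## IV. Illustration and Discussion

**Example 1.** Take $N=\beta=1$ and $\Gamma=2/5$. A contract induces the effort $a=(3\alpha+\lambda)/5$ and the mean report $r=(\lambda+a)/3$, so that
$$\mathbb E[V_1]=\frac{5a^2+\lambda^2-2\sigma^2}{6},\qquad \mathbb E[\Pi]=(1-\alpha)a-r(\lambda-r)+\frac{\sigma^2}{9}.$$
For fixed $\lambda$, the latter is a concave parabola in $a$ with vertex at $(9+2\lambda)/28$. Theorem 1 gives $(\alpha^*,\lambda^*)=(3/10,\,11/10)$. The contract $(2/5,\,4/5)$ also meets the target. These two contracts refute three stronger readings of the theorem.

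1. *Individual rationality can fail.* The equilibrium has $\mathbb E[V_1]<0$ whenever $\sigma^2>201/200$.
2. *The contract (4)–(5) need not be jointly optimal.* The second contract raises $\mathbb E[\Pi]$ by $1/10$, and both contracts are individually rational if $\sigma^2\le18/25$.
3. *Uniqueness can fail if (E3) is restricted to individually rational shares.* Let $\sigma^2=18/25$ and $\lambda=4/5$. The constraint reads $|a|\ge2/5$, and the vertex is $53/140\in(0,2/5)$. The best admissible share thus induces $a=2/5$, so both contracts satisfy the restricted condition.

## V. Conclusion and Future Directions

In terms of effort and mean report, the equilibrium of Definition 1 is determined by two linear equations for the customers, one for the DRA, and the target. This gives a short proof of the theorem of [1], along with the exact range of its participation claim. Heterogeneous customers and sign constraints on payments are natural next cases. Our argument does not cover them.

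## Appendix

### Proof of Theorem 1

Write $r_i=\mathbb E[R_i]$ and $s_i=\sum_{j\ne i}r_j$. The only estimate we need is
$$0\le F=\frac{\beta}{\beta+1}\cdot\frac{N-1}{m}<1 .$$

*Reports.* Fix a contract and an effort profile. By independence, the report of customer $i$ must maximize $R(\lambda-s_i-R)-\frac\beta2(R-x_i)^2$ over $R$. Thus (E1) says that
$$(\beta+2)R_i=\lambda-s_i+\beta x_i. \tag{9}$$
Equivalently, $R_i=r_i+\beta e_i/(\beta+2)$ and
$$(\beta+1)r_i-\beta a_i=\lambda-\sum_jr_j. \tag{10}$$
Summing over $i$ gives $m\sum_jr_j=N\lambda+\beta\sum_ja_j$, so the square linear system (10) has the unique solution
$$r_i=\frac\lambda m+\frac{\beta}{\beta+1}\Big(a_i-\frac1m\sum_ja_j\Big). \tag{11}$$
Adding (11) over the rivals of $i$ gives $s_i=G_i-Fa_i$, which turns (9) into (7).

*Efforts.* Fix the rivals' efforts, and hence $G_i$. Suppose that customer $i$ exerts effort $a$ and reports $r+\beta e_i/(\beta+2)$ for an arbitrary real $r$, while her rivals use their rules from (E1). Their mean reports total $G_i-Fa$, so by (2) her expected utility is
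$$\alpha a+(\lambda-G_i)r-Q(a,r)-\frac{\beta\sigma^2}{\beta+2}. \tag{12}$$
The constant subtracted here is $\operatorname{Var}(R_i)+\frac\beta2\operatorname{Var}(R_i-x_i)$. Since $0\le F<1$, the form $Q$ is positive definite and (12) is strictly concave.

For each effort, her own rule from (E1) is a best response, so its mean maximizes (12) over $r$. Hence $a_i$ is an optimal effort exactly when $(a_i,r_i)$ maximizes (12) in both variables. The derivative in $r$ already vanishes, and the condition on the derivative in $a$ is
$$(\beta+1)a_i-(\beta+F)r_i=\alpha. \tag{13}$$

The right sides of (10) and (13) do not depend on $i$. The left sides, as linear functions of $(r_i,a_i)$, have determinant $(\beta+1)^2-\beta(\beta+F)>0$. All customers therefore have the same pair $(a,r)$, and the two equations become
$$\alpha=(\beta+1)a-(\beta+F)r,\qquad \lambda=mr-\beta a. \tag{14}$$
With $K=\beta+1-\beta A$, this is equivalent to
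$$Ka=\alpha+A\lambda,\qquad r=\frac\lambda m+qa. \tag{15}$$
Since $A<1$, we have $K>0$. So every contract has exactly one effort equilibrium, and (14) is a bijection between contracts and pairs $(a,r)$.

*Contract.* By independence, $\mathbb E[\Pi]/N$ is the constant $\operatorname{Var}(R_i)$ plus
$$(1-\alpha)a-r(\lambda-Nr)=a-\beta(r-a)^2-(a^2-Far+r^2), \tag{16}$$
where the equality uses (14). The right side is strictly concave, again because $0\le F<1$. By (15), varying $\alpha$ at fixed $\lambda$ moves $(a,r)$ along a line, with $d\alpha/da=K$ and $dr/da=q$. Differentiating the left side of (16) along this line shows that $\alpha$ is optimal exactly when
$$1-\alpha-Ka-q(\lambda-2Nr)=0. \tag{17}$$
The target fixes $a=\Gamma/N$. By (14), the left side of (17) is then affine in $r$, with slope $(\beta+F)-qm+2Nq=F+2Nq>0$. Exactly one $r$ solves it. This proves existence and uniqueness.

*Closed forms.* It remains to match the notation of [1]. With $p=(\beta+F)/(\beta+2)$, the definition of $C$ reads
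$$C=1+2p^2-2Fp+\beta(p-1)^2=\beta+1-(\beta+F)p .$$
By (7), the coefficient of $a_i$ in $r_i$ is $p$. Reading the other coefficients from (11), we see that the left side of (13) equals
$$Ca_i+B\sum_{j\ne i}a_j-A\lambda$$
for every effort profile. At a common effort $a$ it also equals $Ka-A\lambda$, so $K=C+(N-1)B$. This gives (6), and putting $a=\Gamma/N$ gives (5).

Next, (15) gives $Nqr=qE\lambda+ND(\alpha+A\lambda)$, so (17) reads
$$1-\alpha-(1-2ND)(\alpha+A\lambda)-q(1-2E)\lambda=0 .$$
The coefficient $-2(1-ND)$ of $\alpha$ is nonzero by the strict concavity of (16). Solving for $\alpha$ gives (4).

*Constraints.* The report (9) is increasing in $x_i$ and optimal among all real numbers, including those of the form $R_i(\hat x_i)$. Hence the contract is incentive compatible. At the maximizer of (12), the linear part equals $a\,\partial_aQ+r\,\partial_rQ=2Q$. Therefore, under every contract,
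$$\mathbb E[V_i]=Q(a,r)-\frac{\beta\sigma^2}{\beta+2}, \tag{18}$$
which gives (8). ∎

### Proof of Proposition 1

Now $s_i$ stays fixed when customer $i$ deviates. Whatever her effort, her best rule is (9), up to a null set. She thus maximizes (12) with $s_i$ in place of $G_i$ and with $F=0$. The necessary and sufficient conditions are (10) and (13) with $F=0$.

From these two equations, the proof above obtains existence, uniqueness, and (4)–(5), with $K$ in place of $C+(N-1)B$. In doing so it uses only $0\le F<1$ and the relations $A=(\beta+F)/m$, $K=\beta+1-\beta A$, and $D=q^2/K$. Setting $F=0$ gives the stated contract, and (15) gives the mean report. ∎

### Proof of Proposition 2

By (14), the contracts that meet the target correspond to $a=\Gamma/N$ and $r\in\mathbb R$. On this line, (16) is a concave parabola with vertex at $r_0=(2\beta+F)a/(2\beta+2)$. Completing the square gives
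$$2Q(a,r)=Ca^2+(\beta+2)(r-pa)^2,$$
so by (18) individual rationality means $|r-pa|\ge\rho$. Since
$$r_0-pa=\frac{\beta(2-F)a}{2(\beta+1)(\beta+2)}>0,$$
the unique admissible point nearest to $r_0$ is $\max\{r_0,\,pa+\rho\}$. ∎
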